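\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Approximation Rates in Operator Norm: Barron Symbols, H\"ormander Classes, and Solution Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

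\begin{abstract}
A linear operator can be learned by replacing its symbol with a neural network. In high dimension, however, a small error in the symbol can cause an exponentially larger error in the operator. We prove that shallow networks avoid this loss. The Weyl quantization of a Barron function on the phase space $\R^{2d}$ is approximated by that of a network with $N$ neurons at the rate $\sqrt{d/N}$, in the operator norm of $L^2(\R^d)$. The same holds in a sequence of semi-norms that defines the Fr\'echet topology of $S^0_{0,0}$. No cutoff in position or frequency is needed, and for $d\le N\le e^{cd}$ the bound is optimal up to a power of $\log(2N/d)$. The proof rests on a Khintchine inequality for functions of non-commuting position and momentum operators. We then construct a Banach algebra of symbols to which the theorem applies. This yields rates for H\"ormander symbols of negative order. It also yields widths that are essentially linear in $d$ for entire solution operators of heat, Schr\"odinger and elliptic equations, including resolvents of many-electron Coulomb Hamiltonians.
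\end{abstract}

\noindent\emph{Keywords:} Neural Networks, Approximation Rates, Operator Learning, Symbol Approximation, Barron Spaces, Weyl Calculus, Curse of Dimensionality

\noindent\emph{2020 MSC:} 41A25, 41A46, 41A63, 47G30, 60B20, 68T07

\section{Introduction}

Neural operators approximate maps between function spaces, most often solution operators of partial differential equations (PDEs) \cite{Kov,Lu}. Since the work of Chen and Chen \cite{CC}, their approximation theory has usually fixed the spatial dimension $d$ and measured the error on a compact set of inputs, or on average. For a linear operator one would like more: a bound in the operator norm, with a network whose size grows moderately in $d$. An architecture whose outputs lie in a finite-dimensional subspace cannot give such a bound even for the heat semigroup on $\R^d$, which is not compact.

Abdeljawad and Dittrich \cite{AD} proposed to approximate the \emph{symbol} of the operator by a shallow network instead. Their motivating targets are the following.

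\begin{definition}[H\"ormander Symbols \cite{Hor}]
Let $m\in\R$, $0\le\rho\le1$ and $0\le\delta<1$. A smooth function $a$ on $\R^d\times\R^d$ belongs to $S^m_{\rho,\delta}$ if
\[
|\partial_x^\beta\partial_\xi^\alpha a(x,\xi)|\le C_{\alpha,\beta}(1+|\xi|)^{m-\rho|\alpha|+\delta|\beta|}
\]
for all $\alpha,\beta$. The best constants $C_{\alpha,\beta}$ are the semi-norms of a Fr\'echet topology.
\end{definition}

The paper \cite{AD} obtains rates in Fr\'echet metrics built from Sobolev norms, for symbols that do not depend on $x$, and leaves the full H\"ormander class open. Two obstacles appear on the way there. First, for $d\ge2$ and $\rho>0$, the only limits of shallow networks in $S^m_{\rho,\delta}$ are symbols of differential operators (Proposition~\ref{prop:rigid}). One therefore has to measure the error in a class with $\rho=0$, or in the operator norm. Second, once the symbol depends on both $x$ and $\xi$, the H\"ormander semi-norms control the operator norm only up to factors that are exponential in $d$ (Remark~\ref{rem:exp}). A rate for the symbol that is free of the curse of dimensionality thus gives no such rate for the operator.

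For functions, rates without this curse go back to Barron \cite{Ba92,Ba93}, who showed that an average of sigmoidal neurons is approximated uniformly by $N$ neurons with error $O(\sqrt{d/N})$. Refinements can be found in \cite{YSW,SX}. Van Nuland \cite{vN} characterized the uniform limits of networks on the whole space, without rates. Barron regularity is known for individual solutions of Schr\"odinger equations \cite{CLLZ} and for Coulombic eigenfunctions \cite{Ys,MY}. Barron theories in which the input function is the argument of the network are developed in \cite{Kor,CGHL}. The learning of pseudodifferential operators in fixed dimension is studied in \cite{CS}. Universality on compact input sets for networks with chirp-conjugated multipliers is proved in \cite{AR}.

In this work we show that Barron's theorem holds for operators. To the best of our knowledge, this is the first rate for $x$-dependent pseudodifferential operators that holds in the operator norm and is free of the curse of dimensionality.

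Our first result (Theorem~\ref{thm:main}) concerns symbols $a(z)=\int\sigma(w\cdot z+b)\,d\mu(w,b)$, where $z=(x,\xi)$ and $\sigma$ is, for instance, $\tanh$. It provides a network $a_N$ with $N$ neurons whose Weyl quantization satisfies
\begin{equation}\label{eq:intro}
\|\Op(a)-\Op(a_N)\|_{L^2(\R^d)\to L^2(\R^d)}\le C_\sigma\sqrt{\frac dN}\int\log(e+|w|)\,d|\mu|(w,b).
\end{equation}
It also covers derivatives, and hence a Fr\'echet metric of $S^0_{0,0}$. Theorem~\ref{thm:lower} shows that $\sqrt{d/N}$ is sharp jointly in $d$ and $N$, up to a logarithm. A quantized neuron integrates its input along a line. So \eqref{eq:intro} says that $O(d/\eps^2)$ one-dimensional operators reproduce $\Op(a)$ up to $\eps$ on all inputs at once.

Our second result (Theorem~\ref{thm:spectral}) is a Fourier-analytic criterion for such an approximation. The symbols that satisfy it form a Banach algebra under composition of operators, with constants independent of $d$. We deduce the rate $N^{-\min\{1/2,\,|m|/(d(1-\rho+\delta))\}}$, up to logarithms, for symbols in $S^m_{\rho,\delta}$ with $m<0$, $\delta\le\rho$ and compact support in $x$. We then treat solution operators of PDEs with Barron coefficients, and with Coulomb potentials. For a neutral molecule with $n$ electrons and polynomially bounded diameter, $O(n\log(2n)\,\eps^{-2})$ neurons approximate the normalized resolvent $\lambda(H+\lambda)^{-1}$, $\lambda\ge Cn^4$, up to $\eps$ in the operator norm.

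We do not know whether the logarithm in \eqref{eq:intro} can be removed. PDEs with general anisotropic leading coefficients and nonlinear operators are not covered.

Section~\ref{sec:prelim} collects notation and the results that we quote. Section~\ref{sec:main} proves the operator version of Barron's theorem and its limitations. Section~\ref{sec:spectral} develops the symbol algebra and its applications.

\section{Preliminaries}\label{sec:prelim}

We write $\langle w\rangle=(1+|w|^2)^{1/2}$, and $\|\cdot\|$ denotes the norm of $L^2(\R^d)$ or the operator norm on it. The centered Gaussian law on $\R$ with variance $v$ is $\mathcal N_v$. Constants $C,c>0$ may change from line to line. Outside Section~\ref{sec:hor} they never depend on $d$.

\subsection{Weyl Calculus}

Let $X$ be multiplication by $x$, let $D=-i\nabla$, and put $Z=(X,D)$. The Weyl quantization of a symbol $a$ is
\[
\Op(a)u(x)=(2\pi)^{-d}\iint e^{i(x-x')\cdot\xi}\,a\big(\tfrac{x+x'}2,\xi\big)u(x')\,dx'\,d\xi .
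\]
We use the following standard facts \cite{Fol}. For $w=(w',w'')\in\R^{2d}$ the operator $w\cdot Z$ is self-adjoint, and
\[
e^{iw\cdot Z}u(x)=e^{iw'\cdot x+iw'\cdot w''/2}\,u(x+w'').
\]
For bounded continuous $g$ we have $\Op(g(w\cdot z+b))=g(w\cdot Z+b)$ in the sense of the spectral theorem. Next,
\begin{equation}\label{eq:ccr}
e^{i\zeta\cdot Z}e^{i\eta\cdot Z}=e^{-i[\zeta,\eta]/2}e^{i(\zeta+\eta)\cdot Z},\qquad[\zeta,\eta]=\zeta'\cdot\eta''-\zeta''\cdot\eta'.
\end{equation}
For each $y\in\R^{2d}$ there is a unitary phase-space shift $U_y$ with $U_y^*\Op(a)U_y=\Op(a(\cdot+y))$. The symbol of $\Op(a)\Op(b)$ is denoted by $a\#b$.

We measure errors by
\[
p_\ell(a)=\Big(\sum_{|\alpha|\le\ell}\|\Op(\partial^\alpha a)\|^2\Big)^{1/2},\qquad d_{\mathcal S}(a)=\sum_{\ell=0}^\infty2^{-\ell}\frac{p_\ell(a)}{1+p_\ell(a)} .
\]
Thus $p_0$ is the operator norm. By the theorems of Calder\'on--Vaillancourt and Beals \cite{Beals,Zw}, the $p_\ell$ define the Fr\'echet topology of $S^0_{0,0}$.

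\begin{remark}\label{rem:exp}
This equivalence is far from uniform in $d$. For $d=1$ the bounded symbol $e^{2ix\xi}$ has the kernel $\delta(2x)$, so its quantization is unbounded. Hence there is a Schwartz symbol $a_1$ with $\sup|a_1|=1$ and $\|\Op(a_1)\|\ge2$. The derivatives of any fixed order of $a_1^{\otimes d}$ are bounded independently of $d$, whereas $\|\Op(a_1^{\otimes d})\|\ge2^d$.
\end{remark}

\subsection{Approximation with Shallow Networks}

The networks of width $N$ with activation $\sigma$ form the set
\[
\Sigma_N(\sigma)=\Big\{\sum_{n=1}^Nc_n\sigma(w_n\cdot z+b_n):\ c_n\in\mathbb C,\ w_n\in\R^{2d},\ b_n\in\R\Big\}.
\]

\begin{definition}[Admissible Profiles]
Let $0<\gamma\le1$ and $K\ge2$. The class $\G_{\gamma,K}$ consists of all $g:\R\to\mathbb C$ with $|g|\le1$ and
\[
|g(t)-g(t')|\le K|\arctan t-\arctan t'|^\gamma\qquad\text{for all }t,t'\in\R.
\]
A member of such a class is called admissible. It is called sigmoidal if in addition $g(-\infty)\ne g(\infty)$.
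\end{definition}

Here is a convenient criterion. Let $0<\vartheta\le1$, and let $g$ be $K$-Lipschitz with $|g|\le1$. Then
\begin{equation}\label{eq:crit}
|g(t)-g(\pm\infty)|\le K|t|^{-\vartheta}\ \text{ for }\pm t\ge1\qquad\Longrightarrow\qquad g\in\G_{\vartheta/3,6K}.
\end{equation}
Indeed, suppose that $\Delta=|\arctan t-\arctan t'|\le1$, and clip $t,t'$ to $[-T,T]$ with $T=\Delta^{-1/3}$. This changes each value of $g$ by at most $2KT^{-\vartheta}$, and the clipped points are at distance at most $2T^2\Delta$. In particular $\tanh$, the logistic function and $\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$ are sigmoidal. We also note that Peetre's inequality gives
\begin{equation}\label{eq:peetre}
|\arctan(t+u)-\arctan(t'+u)|\le2(1+u^2)|\arctan t-\arctan t'| .
\end{equation}

\begin{definition}[Barron Symbols]
For $\sigma\in\G_{\gamma,K}$ and an integer $\ell\ge0$, let
\[
\|a\|_{\B^\ell_\sigma}=\inf\int\langle w\rangle^\ell\log(e+|w|/K)\,d|\mu|(w,b).
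\]
The infimum is over all complex measures $\mu$ with $a(z)=\int\sigma(w\cdot z+b)\,d\mu(w,b)$ for all $z\in\R^{2d}$.
\end{definition}

We quote two probabilistic tools. The first follows from Lieb's concavity theorem.

\begin{proposition}[{Trace Inequality \cite[Corollary 3.3 and Lemma 4.3]{Tr}}]\label{prop:tropp}
For Hermitian matrices $H,B_1,\dots,B_N$ and independent uniform signs $s_n$,
\[
\E\tr\exp\Big(H+\sum_ns_nB_n\Big)\le\tr\exp\Big(H+\frac12\sum_nB_n^2\Big).
\]
\end{proposition}

\begin{proposition}[{Packing Bound \cite[Corollary 3]{Ha}}]\label{prop:haussler}
Let $P$ be a probability measure and $0<\eta\le1$. A class of $[0,1]$-valued functions of pseudo-dimension at most $V$ contains an $\eta$-net in $L^1(P)$ with at most $e(V+1)(2e/\eta)^V$ elements.
\end{proposition}

Recall that an affine space of functions of dimension $V$, composed with a fixed monotone function, has pseudo-dimension at most $V$.

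\section{Operator-Norm-Approximation of Barron Symbols}\label{sec:main}

\begin{theorem}[Approximation of Barron Symbols]\label{thm:main}
Let $\sigma\in\G_{\gamma,K}\cap C^\ell(\R)$, and let $A_\ell\ge1$ be such that $\sigma^{(k)}/A_\ell\in\G_{\gamma,K}$ for all $k\le\ell$. Then, for all $d,N\ge1$ and every symbol $a$ with $\|a\|_{\B^\ell_\sigma}<\infty$,
\[
\inf_{a_N\in\Sigma_N(\sigma)}p_\ell(a-a_N)\le C_\gamma A_\ell\,\|a\|_{\B^\ell_\sigma}\sqrt{\frac{d\log K}N}.
\]
The constant $C_\gamma$ depends only on $\gamma$.
\end{theorem}

As in the classical arguments of Maurey and Barron, we sample the neurons at random. The difficulty is that the quantized neurons do not commute, so the error is not a supremum over points. The non-commutative Khintchine inequality would cost the square root of the logarithm of the dimension of the Hilbert space, which is infinite here. The following inequality replaces that logarithm by $d$.

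\begin{theorem}[Khintchine Inequality for Quantized Neurons]\label{thm:khin}
Let $g_n\in\G_{\gamma,K}$, $w_n\in\R^{2d}$, $b_n\in\R$ and $c_n\in\mathbb C$ for $n\le N$, and let $s_n$ be independent uniform signs. Then
\[
\E\Big\|\sum_ns_nc_n\,g_n(w_n\cdot Z+b_n)\Big\|^2\le C_\gamma\,d\log K\sum_n|c_n|^2\log^2(e+|w_n|/K).
\]
\end{theorem}

The proof splits an arbitrary input into a location $y$ in phase space and a fluctuation around $y$. The location is unbounded, but it is a classical parameter and can be treated by Dudley's chaining. The fluctuation is non-commutative, but it has bounded energy and can be treated by the trace inequality. The splitting has a price: every profile is convolved with a narrow Gaussian. We remove this convolution by iteration.

The splitting is an exact Gaussian form of the IMS localization formula \cite{CFKS}. It was suggested by continuous-variable teleportation \cite{BK}.

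\begin{lemma}[Splitting of the Input]\label{lem:split}
Let $\kappa\ge1$ and $\psi\in\mathscr S(\R^d)$ with $\|\psi\|=1$. There is a continuous family $(\phi_y)_{y\in\R^{2d}}$ in $\mathscr S(\R^d)$ with $\int\|\phi_y\|^2dy=1$ such that, for all $w,b$ and all bounded continuous $g$,
\begin{gather}
\big\langle(g*\mathcal N_{|w|^2/(4\kappa)})(w\cdot Z+b)\psi,\psi\big\rangle=\int\big\langle g(w\cdot Z+w\cdot y+b)\phi_y,\phi_y\big\rangle\,dy,\label{eq:split}\\
\int\|(w\cdot Z)\phi_y\|^2\,dy\le4\kappa|w|^2.\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
Let $\chi(x)=(2\pi\kappa)^{-d/4}e^{-|x|^2/(4\kappa)}$. For $y=(y',y'')$ put
\[
\psi_y=\chi(D-y'')\chi(X-y')\psi,\qquad\phi_y=U_y^*\psi_y .
\]
We have $\int\chi(x)\chi(x+h)\,dx=e^{-|h|^2/(8\kappa)}$, and conjugation by $e^{iw\cdot Z}$ shifts $D$ by $\pm w'$ and $X$ by $\mp w''$. Integrating first in $y''$ and then in $y'$ therefore gives
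\[
\int\langle e^{itw\cdot Z}\psi_y,\psi_y\rangle\,dy=e^{-t^2|w|^2/(8\kappa)}\langle e^{itw\cdot Z}\psi,\psi\rangle,\qquad t\in\R .
\]
For $t=0$ this is the normalization. For general $t$ it is an identity between Fourier transforms of spectral measures of $w\cdot Z$, and it proves \eqref{eq:split}.

Next, $\|(w\cdot Z)\phi_y\|=\|w\cdot(Z-y)\psi_y\|$, and
\begin{align*}
w\cdot(Z-y)\psi_y={}&w''\cdot(D-y'')\psi_y+\chi(D-y'')\,w'\cdot(X-y')\chi(X-y')\psi\\
&+i(w'\cdot\nabla\chi)(D-y'')\chi(X-y')\psi .
\end{align*}
In $L^2(dy;L^2)$ the three terms have the norms $\sqrt\kappa|w''|$, $\sqrt\kappa|w'|$ and $|w'|/(2\sqrt\kappa)$. Their sum is at most $2\sqrt\kappa|w|$.
\end{proof}

\begin{lemma}[Inputs of Bounded Energy]\label{lem:energy}
Let $B_1,\dots,B_N$ be bounded self-adjoint operators, let $|Z|^2=|X|^2+|D|^2$, and put
\[
\Xi=\sup_{\phi\in\mathscr S,\ \|\phi\|=1}\Big\langle\Big(\sum_ns_nB_n-\frac12\sum_nB_n^2-\frac{|Z|^2}\kappa\Big)\phi,\phi\Big\rangle .
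\]
Then $\E e^\Xi\le\kappa^d$.
\end{lemma}

\begin{proof}
Let $P$ project onto the span of finitely many Hermite functions, and let $\Xi_P$ be the supremum over the range of $P$. Apply Proposition~\ref{prop:tropp} on this range, to the matrices $PB_nP$ and
\[
H=-\tfrac12\sum_n(PB_nP)^2-P|Z|^2P/\kappa .
\]
Since $(PB_nP)^2\le PB_n^2P$, we get
\[
\E e^{\Xi_P}\le\tr e^{-|Z|^2/\kappa}=(2\sinh(1/\kappa))^{-d}\le\kappa^d.
\]
The Hermite functions span a dense subspace of $\mathscr S$, so the claim follows by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:khin}]
Separating real and imaginary parts, we may assume that the $g_n$ are real and that the $c_n$ are real and non-zero. In Steps 1--3 we also assume that $\sum c_n^2=1$ and $|w_n|\le W$ for some $W\ge1$. Put
\[
\Lambda=d\log(KW),\qquad\kappa=W^2(4K)^{2/\gamma},\qquad\tilde g_n=g_n*\mathcal N_{|w_n|^2/(4\kappa)} .
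\]

\emph{Step 1: Nets for the location.} Let $G_n(y)=g_n(w_n\cdot Z+w_n\cdot y+b_n)$, and define the pseudo-metric
\[
\varrho(y,\bar y)=\sum_nc_n^2\,|\arctan(w_n\cdot y+b_n)-\arctan(w_n\cdot\bar y+b_n)| .
\]
For $j\ge0$ define $\eta_j$ by $\eta_j^\gamma=16^{-j}/(K\kappa W^2)$. The functions $n\mapsto\arctan(w_n\cdot y+b_n)$, $y\in\R^{2d}$, form a class of pseudo-dimension at most $2d$. By Proposition~\ref{prop:haussler}, the whole space $(\R^{2d},\varrho)$ has an $\eta_j$-net $T_j$ with
\[
\log|T_j|\le C_\gamma(j+1)\Lambda .
\]
Let $\pi_j(y)$ be the first point of $T_j$ nearest to $y$, and put
\[
B_{0,n}(y)=c_nG_n(\pi_0y),\qquad B_{j,n}(y)=c_n\big(G_n(\pi_jy)-G_n(\pi_{j-1}y)\big)\quad(j\ge1).
\]
Since $w_n\cdot\pi_jy\to w_n\cdot y$ and $g_n$ is uniformly continuous, $\sum_jB_{j,n}(y)=c_nG_n(y)$ in norm.

Let $U\ge1$. Using \eqref{eq:peetre} for $|u|\le U$ and $|g_n|\le1$ otherwise, we find
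\[
|g_n(u+t)-g_n(u+t')|^2\le8KU^2|\arctan t-\arctan t'|^\gamma+4u^2/U^2 .
\]
We insert $u=w_n\cdot Z$ by the spectral theorem and sum with the weights $c_n^2$. Jensen's inequality, the bound $\varrho(\pi_jy,\pi_{j-1}y)\le2\eta_{j-1}$ and \eqref{eq:energy} show that every family from Lemma~\ref{lem:split} satisfies
\begin{equation}\label{eq:var}
\int\sum_n\|B_{j,n}(y)\phi_y\|^2dy\le16KU^2\eta_{j-1}^\gamma+\frac{16\kappa W^2}{U^2}\le C4^{-j}.
\end{equation}
In the last step we chose $U^2=4^j\kappa W^2$. For $j=0$ the left side is at most $1$.

\emph{Step 2: The smoothed sum.} Let $\lambda_j=2^j\sqrt\Lambda$. As $y$ varies, there are at most $2|T_j||T_{j-1}|$ different families $(\pm\lambda_jB_{j,n}(y))_{n\le N}$, where $|T_{-1}|=1$. Let $\Xi_j$ be the maximum of $0$ and of the variables that Lemma~\ref{lem:energy} assigns to these families. Then
\[
\E e^{\Xi_j}\le1+2|T_j||T_{j-1}|\kappa^d,\qquad\text{and hence}\qquad(\E\,\Xi_j^2)^{1/2}\le C_\gamma(j+1)\Lambda .
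\]
By the definition of $\Xi_j$, for every $y$,
\[
\Big|\sum_ns_n\langle B_{j,n}(y)\phi_y,\phi_y\rangle\Big|\le\frac{\lambda_j}2\sum_n\|B_{j,n}(y)\phi_y\|^2+\frac{\langle|Z|^2\phi_y,\phi_y\rangle}{\kappa\lambda_j}+\frac{\Xi_j}{\lambda_j}\|\phi_y\|^2 .
\]
We integrate in $y$ and sum over $j$. By \eqref{eq:energy}, $\int\langle|Z|^2\phi_y,\phi_y\rangle\,dy\le8\kappa d$. With \eqref{eq:split} and \eqref{eq:var}, the self-adjoint operator $S=\sum_ns_nc_n\tilde g_n(w_n\cdot Z+b_n)$ therefore satisfies
\[
|\langle S\psi,\psi\rangle|\le\sum_{j\ge0}\Big(C\lambda_j4^{-j}+\frac{8d+\Xi_j}{\lambda_j}\Big)
\]
for every unit vector $\psi\in\mathscr S$. The right side does not depend on $\psi$, so it bounds $\|S\|$. Consequently $(\E\|S\|^2)^{1/2}\le C_\gamma\sqrt\Lambda$.

\emph{Step 3: Removing the smoothing.} The variances $v_n=|w_n|^2/(4\kappa)$ are at most $(4K)^{-2/\gamma}\le1$. Hence $|g_n-\tilde g_n|\le Kv_n^{\gamma/2}\le1/4$, and $\tilde g_n\in\G_{\gamma,4K}$ by \eqref{eq:peetre}. Thus
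\[
g_n=\tilde g_n+\tfrac14h_n\qquad\text{with}\qquad h_n\in\G_{\gamma,20K}.
\]
We repeat Steps 1 and 2 for the $h_n$, with $20K$ in place of $K$, and iterate. The remainder after $i$ rounds has norm at most $4^{-i}\sum|c_n|$. Therefore
\begin{equation}\label{eq:W}
\Big(\E\Big\|\sum_ns_nc_ng_n(w_n\cdot Z+b_n)\Big\|^2\Big)^{1/2}\le C_\gamma\sum_{i\ge0}4^{-i}\sqrt{d\log(20^iKW)}\le C_\gamma\sqrt{d\log(KW)} .
\end{equation}

\emph{Step 4: Unbounded weights.} Let $L_n=\log(e+|w_n|/K)$ and $I_i=\{n:2^i\le L_n<2^{i+1}\}$ for $i\ge0$. On $I_i$ we can take $W=K\exp(2^{i+1})$, so that $\log(KW)\le C2^i\log K$. By \eqref{eq:W} and homogeneity, the indices in $I_i$ contribute at most
\[
C_\gamma\sqrt{d\log K}\;2^{-i/2}\Big(\sum_{n\in I_i}c_n^2L_n^2\Big)^{1/2}.
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu\neq0$ represent $a$. Put $\omega(w)=\langle w\rangle^\ell\log(e+|w|/K)$, and suppose that $B=\int\omega\,d|\mu|$ is finite. Draw $(w_n,b_n)$ independently from $\omega|\mu|/B$, and set
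\[
c_n=\frac B{N\omega(w_n)}\frac{d\mu}{d|\mu|}(w_n,b_n).
\]
The resulting network satisfies $\E\Op(\partial^\alpha a_N)=\Op(\partial^\alpha a)$ weakly for $|\alpha|\le\ell$. The operator norm is a supremum of countably many matrix elements, so the usual symmetrization applies. Together with Theorem~\ref{thm:khin} and $\sum_{|\alpha|\le\ell}w^{2\alpha}\le\langle w\rangle^{2\ell}$, it gives
\[
\E\,p_\ell(a-a_N)^2\le4\sum_{|\alpha|\le\ell}\E\Big\|\sum_ns_nc_nw_n^\alpha\,\sigma^{(|\alpha|)}(w_n\cdot Z+b_n)\Big\|^2\le C_\gamma A_\ell^2B^2\,\frac{d\log K}N .
\]
Some realization attains this bound.
\end{proof}

\subsection{Approximation in the Fr\'echet Metric}

\begin{corollary}[Fr\'echet-Approximation of Barron Symbols]\label{cor:frechet}
Let $0<\eps<1$, and let the assumptions of Theorem~\ref{thm:main} hold with $\ell=\lceil\log_2(1/\eps)\rceil+1$. Then some $a_N\in\Sigma_N(\sigma)$ satisfies $d_{\mathcal S}(a-a_N)\le\eps$ as soon as
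\[
N\ge C_\gamma\,d\log K\,\big(A_\ell\|a\|_{\B^\ell_\sigma}/\eps\big)^2 .
\]
\end{corollary}

\begin{proof}
Truncating the series as in \cite{AD} gives $d_{\mathcal S}\le2p_\ell+2^{-\ell}$, where a term with $p_k=\infty$ is read as $2^{-k}$. It suffices to make $p_\ell(a-a_N)\le\eps/4$.
\end{proof}

As an example, consider the bandlimited activation $\sigma_1(t)=\int_0^1e^{irt}dr$. By \eqref{eq:crit}, it lies in $\G_{1/3,12}$ together with all its derivatives, so $A_\ell=1$. For $a\in C^1$, integrating $\frac d{dr}(r\,a(rz))$ over $[0,1]$ shows that
\begin{equation}\label{eq:sinc}
a+z\cdot\nabla a=\int e^{i\zeta\cdot z}d\mu(\zeta)\qquad\Longrightarrow\qquad a(z)=\int\sigma_1(\zeta\cdot z)\,d\mu(\zeta).
\end{equation}
If $\mu$ has total variation at most one and is supported in $\{|\zeta|\le\Omega\}$, then $N\ge C_\Omega\,d\,\eps^{-2-2\log_2\langle\Omega\rangle}$ neurons give accuracy $\eps$ in the Fr\'echet metric.

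\subsection{Limitations for Approximation with Shallow Networks}

We first show that the rate cannot be improved, even if the coefficients are unrestricted and each neuron has its own activation.

\begin{theorem}[Optimality in Dimension and Width]\label{thm:lower}
There is $c>0$ with the following property. Whenever $2\le d\le N\le e^{cd}$, there is a symbol $a$ with $\|a\|_{\B^0_{\tanh}}\le2$ such that
\[
\Big\|\Op(a)-\sum_{n=1}^Ng_n(w_n\cdot Z)\Big\|\ge c\,\sqrt{\frac dN}\,\Big(\log\frac{2N}d\Big)^{-3/4}
\]
for all $w_n\in\R^{2d}$ and all continuous $g_n$ with finite limits at $\pm\infty$.
\end{theorem}

\begin{proof}
Put $L=\log(2N/d)$, $d_0=\lceil C_0L\rceil$, $k=\lfloor2d/d_0\rfloor$ and $J=\lceil4N/k\rceil$. If $C_0$ is large and then $c$ is small, we have $k\ge d/d_0$ and $J\le6d_0N/d<e^{d_0/16}$. By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_J\in\R^{d_0}$ with $|v_i\cdot v_j|\le1/2$ for $i\neq j$. Split $z=(z_1,\dots,z_k)$ into $k$ blocks of at least $d_0$ coordinates each, pad the $v_j$ with zeros where needed, and set
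\[
a(z)=\frac1{kJ}\sum_{i\le k}\sum_{j\le J}\tanh(v_j\cdot z_i),\qquad F(y)=\frac1J\sum_{j\le J}\sgn(v_j\cdot y).
\]

We begin with one block. Let $G(y)=\sum_{n\le J/2}\beta_n\sgn(u_n\cdot y)$ with real $\beta_n$ and unit vectors $u_n$. For a standard Gaussian vector $y$ and unit vectors $u,v$, Sheppard's formula reads
\[
\E\sgn(u\cdot y)\sgn(v\cdot y)=\frac2\pi\arcsin(u\cdot v)=\sum_{q\text{ odd}}\alpha_q(u\cdot v)^q,\qquad\alpha_q\ge cq^{-3/2}.
\]
Hence
\[
\E|F-G|^2=\sum_{q\text{ odd}}\alpha_q\Big|\frac1J\sum_jv_j^{\otimes q}-\sum_n\beta_nu_n^{\otimes q}\Big|^2 .
\]
Let $q=2l+1$ with $2^l\ge2J$, and view the tensors as matrices by grouping the first $l$ factors. The Gram matrices of $(v_j^{\otimes l})$ and $(v_j^{\otimes(l+1)})$ are at least $\frac12I$. So the first matrix has $J$ singular values of size at least $1/(2J)$, while the second has rank at most $J/2$. Their squared Hilbert--Schmidt distance is thus at least $1/(8J)$. Summing over these $q$ gives
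\begin{equation}\label{eq:block}
(\E|F-G|^2)^{1/2}\ge cJ^{-1/2}(\log2J)^{-1/4}\ge c\sqrt{d/N}\,L^{-3/4}.
\end{equation}

Now consider an approximant. Taking the self-adjoint part, we may assume that the $g_n$ are real. Assign each $w_n\ne0$ to the first block $i$ in which its component $w_{n,i}$ is non-zero, and let $I_i$ be the set of indices assigned to block $i$. Put
\[
G_i(y)=k\sum_{n\in I_i}\frac{g_n(\infty)-g_n(-\infty)}2\,\sgn(w_{n,i}\cdot y).
\]
The function $F-G_i$ is odd and takes finitely many values. So there is $y_i$, lying on none of the hyperplanes involved, with $(F-G_i)(y_i)\ge(\E|F-G_i|^2)^{1/2}$. At least half of the blocks satisfy $|I_i|\le2N/k\le J/2$. By \eqref{eq:block},
\[
\Delta:=\frac1k\sum_i(F-G_i)(y_i)\ge c\sqrt{d/N}\,L^{-3/4}.
\]
Let $y=(y_1,\tau y_2,\dots,\tau^{k-1}y_k)$, with $\tau>0$ so small that $\sgn(w_n\cdot y)=\sgn(w_{n,i}\cdot y_i)$ for all $i$ and all $n\in I_i$. Conjugate the error operator by $U_{\pm Ry}$ and let $R\to\infty$. By the spectral theorem it converges strongly to $(\beta\pm\Delta)I$, where $\beta$ does not depend on the sign. Its norm is therefore at least $\Delta$.
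\end{proof}

Next we show that $S^0_{0,0}$ cannot be replaced by a class with $\rho>0$, whatever loss of order is allowed. The argument extends the fact that no non-zero shallow network vanishes at infinity \cite{vN}.

\begin{proposition}[Rigidity for $\rho>0$]\label{prop:rigid}
Let $d\ge2$ and $\rho>0$. If $a$ is a limit in $S^m_{\rho,\delta}$ of finite sums of ridge functions with arbitrary profiles, then $a$ is a polynomial in $\xi$.
\end{proposition}

\begin{proof}
Let $f=\sum_{n\le N}g_n(w_n'\cdot x+w_n''\cdot\xi)\in S^m_{\rho,\delta}$, and fix $x$. Choose non-zero $u_n\perp w_n''$, and let $\Delta_u$ be the difference operator in $\xi$ with step $u$. Then $\Delta_{u_1}\cdots\Delta_{u_N}\partial_\xi^\alpha f=0$. If $\rho|\alpha|>m$, the function $\partial_\xi^\alpha f(x,\cdot)$ vanishes at infinity, and each $\Delta_{u_n}$ is injective on the space of such functions. Hence $\partial_\xi^\alpha f=0$ for all such $\alpha$. This property passes to limits.
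\end{proof}

\section{Operator-Norm-Approximation of Spectral Barron Symbols}\label{sec:spectral}

For applications we need a condition on the symbol that survives composition of operators. Let $\A$ be the space of functions $a(z)=\int e^{i\zeta\cdot z}d\mu_a(\zeta)$ with $\|a\|_\A=|\mu_a|(\R^{2d})<\infty$. This norm dominates $\|\Op(a)\|$ and is invariant under invertible linear changes of variables. Membership in $\A$ gives no control at infinity. As \eqref{eq:sinc} suggests, what is missing is some regularity under dilations.

\begin{definition}[Spectral Barron Symbols]
Let $0<\theta\le1$ and $M\ge2$. The space $\B^*_\theta$ consists of all $a\in\A$ for which
\[
\|a\|_{\theta,M}=\|a\|_\A+\frac2{M^{\theta/2}}\int|\zeta|^\theta d|\mu_a|+\sup_{u>0}\frac{\|a(e^{-u}\cdot)-a\|_\A}{(Mu)^\theta}
\]
is finite. For $T=\Op(a)$ we write $\|T\|_{\theta,M}=\|a\|_{\theta,M}$.
\end{definition}

This is a complete norm. It decreases in $M$ and obeys Minkowski's integral inequality. Its last term can be estimated by means of
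\begin{equation}\label{eq:euler}
\|a(e^{-u}\cdot)-a\|_\A\le\min\{2\|a\|_\A,\ u\,\|z\cdot\nabla a\|_\A\}.
\end{equation}
The natural activation for this space is the \emph{damped cosine}
\[
\sigma_{\vartheta,M}(t)=\frac1{\Gamma(\vartheta)}\int_0^\infty u^{\vartheta-1}e^{-u}\exp\big(ie^{-u/M}t\big)\,du,\qquad0<\vartheta<1 .
\]
It is close to the complex cosine $e^{it}$ used in \cite{AD,SX} for $|t|\ll M$, and it decays for $|t|\gg M$.

\begin{theorem}[Approximation of Spectral Barron Symbols]\label{thm:spectral}
Let $0<\vartheta<\theta\le1$, $M\ge2$, $a\in\B^*_\theta$ and $0<\eps<1$. In each of the following cases there is $a_N\in\Sigma_N(\sigma)$ with $\|\Op(a-a_N)\|\le\eps\|a\|_{\theta,M}$.
\begin{enumerate}
\item $\sigma=\sigma_{\vartheta,M}$ and $N\ge C\,d\log M\;\eps^{-2}$.
\item $\sigma$ is sigmoidal or the ReLU, and $N\ge C\,d\,(M\log M)^2\,\eps^{-2/\vartheta}$.
\end{enumerate}
The constant depends only on $\theta$ and $\vartheta$, and in the second case on $\sigma$.
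\end{theorem}

In the applications $M$ is polynomial in $d$, so the width is essentially linear in $d$ in the first case and polynomial in the second. The proof is a fractional version of \eqref{eq:sinc}, based on Marchaud's formula.

\begin{proof}
Let $\|a\|_{\theta,M}=1$. Put $T_ua=e^{-u}a(e^{-u/M}\cdot)$ and
\[
b=\frac\vartheta{\Gamma(1-\vartheta)}\int_0^\infty(a-T_va)\,v^{-1-\vartheta}\,dv .
\]
We have $\|a-T_va\|_\A\le2\min\{1,v\}^\theta$ and $\int(1+|\zeta|/M)^\theta d|\mu_{a-T_va}|\le2$. Let $\tau=(\theta-\vartheta)/2$. By H\"older's inequality,
\[
\int(1+|\zeta|/M)^\tau d|\mu_{a-T_va}|\le2\min\{1,v\}^{\theta-\tau}.
\]
Since $\theta-\tau>\vartheta$, it follows that
\begin{equation}\label{eq:moment}
\int(1+|\zeta|/M)^\tau\,d|\mu_b|\le C .
\end{equation}
We claim that
\begin{equation}\label{eq:rep}
a(z)=\frac1{\Gamma(\vartheta)}\int_0^\infty u^{\vartheta-1}(T_ub)(z)\,du=\int\sigma_{\vartheta,M}(\zeta\cdot z)\,d\mu_b(\zeta).
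\end{equation}
The second equality is Fubini's theorem. For the first, note that $e_\zeta(z)=e^{i\zeta\cdot z}$ satisfies
\[
|T_u(e_\zeta-T_ve_\zeta)(z)|\le Ce^{-u}\min\{1,v\}^\theta(1+|\zeta\cdot z|^\theta).
\]
So, again by Fubini's theorem, it suffices to treat $a=e_\zeta$. Expand $e_\zeta$ in its power series. On the term of degree $n$, $T_u$ acts as multiplication by $e^{-u(1+n/M)}$. The $v$-integral therefore multiplies this term by $(1+n/M)^\vartheta$, and the $u$-integral multiplies it by $(1+n/M)^{-\vartheta}$. This proves \eqref{eq:rep}.

Write $g=\sigma_{\vartheta,M}$. The substitution $r=e^{-u/M}$ gives $g(t)=\int_0^1k(r)e^{irt}dr$ with the probability density
\[
k(r)=\frac{M^\vartheta}{\Gamma(\vartheta)}\,r^{M-1}\log^{\vartheta-1}(1/r)\le CM^\vartheta(1-r)^{\vartheta-1}.
\]
Both $k(r)$ and $rk(r)$ are increasing. For $|t|\ge1$ we split the integral at $r=1-1/|t|$ and integrate by parts on the first piece. This yields
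\begin{equation}\label{eq:decay}
|g(t)|,\ |g'(t)|\le\min\{1,\ C(M/|t|)^\vartheta\}.
\end{equation}
By \eqref{eq:crit}, $g\in\G_{\vartheta/3,CM}$. By \eqref{eq:moment} and \eqref{eq:rep}, $\|a\|_{\B^0_g}\le C$. Part (1) now follows from Theorem~\ref{thm:main}.

For part (2) it suffices to treat a sigmoidal $\sigma\in\G_{\gamma,K}$, because a difference of two ReLUs is sigmoidal. Constants are neurons with $w=0$, so we may work with the affine image $\bar\sigma$ of $\sigma$ that has the limits $0$ and $1$. It satisfies $|\bar\sigma(t)-\mathbf 1_{t>0}|\le C|t|^{-\gamma/2}$. Put
\[
T=M\eps^{-1/\vartheta},\qquad S=(T/\eps)^{2/\gamma},\qquad\bar g(t)=\int_{-T}^Tg'(\beta)\,\bar\sigma(S(t-\beta))\,d\beta .
\]
By \eqref{eq:decay},
\[
\sup|g-\bar g|\le C(M/T)^\vartheta+CTS^{-\gamma/2}\le C\eps,\qquad\int_{-T}^T|g'|\le CT\eps .
\]
Hence $\bar a(z)=\int\bar g(\zeta\cdot z)\,d\mu_b(\zeta)$ satisfies $\|\Op(a-\bar a)\|\le C\eps$. By \eqref{eq:moment}, $\|\bar a\|_{\B^0_\sigma}\le C\eps T\log T$. Theorem~\ref{thm:main} gives the total error $C\eps$ for $N\ge d(T\log T)^2$. Running this argument with $\eps/C$, and with an exponent in $(\vartheta,\theta)$, absorbs the constant and the powers of $\log(1/\eps)$.
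\end{proof}

\begin{lemma}[Algebra Property]\label{lem:algebra}
For all $a,b\in\B^*_\theta$ we have $\|a\#b\|_{\theta,M}\le\|a\|_{\theta,M}\|b\|_{\theta,M}$.
\end{lemma}

\begin{proof}
Denote the three terms of the norm by $n_0,n_1,n_2$. By \eqref{eq:ccr},
\[
a\#b(z)=\iint e^{-i[\zeta,\eta]/2}e^{i(\zeta+\eta)\cdot z}\,d\mu_a(\zeta)\,d\mu_b(\eta).
\]
This gives $n_0(a\#b)\le n_0(a)n_0(b)$ and $n_1(a\#b)\le n_1(a)n_0(b)+n_0(a)n_1(b)$. Write $a_u=a(e^{-u}\cdot)$ and decompose
\[
(a\#b)_u-a\#b=\big((a\#b)_u-a_u\#b_u\big)+(a_u-a)\#b_u+a\#(b_u-b).
\]
The two terms in the first bracket differ only in their phase factors, and
\[
\big|e^{-i[\zeta,\eta]/2}-e^{-ie^{-2u}[\zeta,\eta]/2}\big|\le\min\{2,u|\zeta||\eta|\}\le2(u|\zeta||\eta|)^\theta .
\]
Thus $n_2(a\#b)\le\frac12n_1(a)n_1(b)+n_2(a)n_0(b)+n_0(a)n_2(b)$. Adding the three estimates proves the claim.
\end{proof}

\subsection{Approximation of H\"ormander Symbols}\label{sec:hor}

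We now return to the question left open in \cite{AD}. In this subsection $d$ is fixed and constants may depend on it. We assume that $m<0$ and $\delta\le\rho$, and we put $d_*=d(1-\rho+\delta)$.

\begin{corollary}[Approximation of H\"ormander Symbols]\label{cor:hor}
Let $a\in S^m_{\rho,\delta}$ vanish for $x$ outside a compact set.
\begin{enumerate}
\item For each $N\ge2$ there are $M\le N^C$ and $a_N\in\Sigma_N(\sigma_{1/2,M})$ with
\[
\|\Op(a-a_N)\|\le C_a\,N^{-|m|/\max\{d_*,\,2|m|\}}\log^{3/2}N .
\]
\item If $(\rho,\delta)=(1,0)$, then $\inf_{a_N\in\Sigma_N(\sigma_1)}p_\ell(a-a_N)\le C_{a,\ell}N^{-1/2}$ for every $\ell$, and Corollary~\ref{cor:frechet} applies.
\end{enumerate}
\end{corollary}

\begin{proof}
Decompose $a=\sum_{j\ge0}a^{(j)}$ dyadically in $\xi$. Then $a^{(j)}(x,\xi)=2^{jm}f_j(2^{j\delta}x,2^{-j\rho}\xi)$. The derivatives of $f_j$ are bounded uniformly in $j$, and its support has measure at most $C2^{jd_*}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
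\begin{equation}\label{eq:dyadic}
\int\langle\zeta\rangle^s\,d|\mu_{a^{(j)}}|\le C_s2^{j(m+d_*/2+\delta s)},\qquad s\ge0 .
\end{equation}
The function $2^{-j}z\cdot\nabla a^{(j)}$ obeys the same estimates. For $J\ge1$, $j\le J$ and $M=4^J$, \eqref{eq:euler} thus gives $\|a^{(j)}\|_{1,M}\le C2^{j(m+d_*/2)}$.

The symbols $2^{-Jm}\sum_{j>J}a^{(j)}$ are bounded in $S^0_{\rho,\delta}$, so their quantizations are uniformly bounded on $L^2$ \cite[Theorem 18.6.3]{Hor}. By Theorem~\ref{thm:spectral}, the error with $N$ neurons is at most
\[
C2^{Jm}+C\sqrt{J/N}\,\sum_{j\le J}2^{j(m+d_*/2)} .
\]
Choosing $2^J\asymp N^{1/\max\{d_*,2|m|\}}$ proves (1).

For (2), apply \eqref{eq:dyadic} to $a+z\cdot\nabla a\in S^m_{1,0}$. Its Fourier measure has finite moments of all orders, so $\|a\|_{\B^\ell_{\sigma_1}}<\infty$ by \eqref{eq:sinc}.
\end{proof}

The restriction $m<0$ is necessary. For a network with admissible profiles, $U_{Ry}^*\Op(a_N)U_{Ry}$ converges strongly as $R\to\infty$, for every $y$. Norm limits of such operators inherit this property, but it fails for $\chi(x)\cos\log\langle\xi\rangle\in S^0_{1,0}$ with $0\ne\chi\in C_c^\infty$.

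By \eqref{eq:moment}, frequencies beyond a large power of $N$ can be discarded before sampling. The networks in (1) can therefore be chosen with parameters bounded by a power of $N$. Among such networks the exponent in (1) is optimal when $|m|\le d_*/2$, as a standard counting argument shows.

\begin{proposition}[Lower Bound for H\"ormander Symbols]
Let $d_*>0$ and $q\ge1$. There are $c>0$ and a bounded set of symbols in $S^m_{\rho,\delta}$, supported in $\{|x|\le2\}$, with the following property. For every $N\ge2$ and every $1$-Lipschitz $\sigma$ with $|\sigma|\le1$, some $a$ in this set satisfies
\[
\|\Op(a-a_N)\|\ge c\,(N\log N)^{-|m|/d_*}
\]
for all $a_N\in\Sigma_N(\sigma)$ with parameters bounded by $N^q$.
\end{proposition}

\begin{proof}
For $R\ge1$ let $\Theta(x,\xi)=(R^\delta x,R^{-\rho}\xi)$. Fix a smooth $0\le\chi\le1$ that is supported in the unit ball and equals $1$ near $0$, and fix a large constant $L$. Choose $J\ge cR^{d_*}$ points $z_k$ in $\{|x|\le1,\ 2R\le|\xi|\le3R\}$ such that the $\Theta z_k$ are $L$-separated. The symbols
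\[
a_s=R^m\sum_ks_k\,\chi(\Theta(z-z_k)),\qquad s\in\{\pm1\}^J,
\]
are bounded in $S^m_{\rho,\delta}$ uniformly in $R$ and $s$.

The density $G=\pi^{-d}\exp(-R^{2\delta}|x|^2-R^{-2\delta}|\xi|^2)$ is the Wigner function of a unit vector, so $\sup|f*G|\le\|\Op(f)\|$. Since $\delta\le\rho$, its image under $\Theta$ has covariance at most $I/2$. For large $L$ it follows that $s_k(a_s*G)(z_k)\ge c_1R^m$ for all $k$. Hence the $2^J$ vectors $((a_s*G)(z_k))_k$ are $2c_1R^m$-separated in $\ell^\infty$.

The corresponding vector of a network depends on $O(N)$ parameters, with a Lipschitz constant polynomial in $N$ and $R$. These vectors are thus covered by $(NR)^{CN}$ balls of radius $c_1R^m/4$. For $R^{d_*}=C'N\log N$ with $C'$ large, this is fewer than $2^J$ balls. Some $a_s$ then has distance at least $c_1R^m/2$ from every such network.
\end{proof}

\subsection{Approximation of Solution Operators}

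Let $H=-\Delta+V$ with a real potential $V=V(x)\in\B^*_\theta$. By \eqref{eq:euler}, it suffices that $V$ and $x\cdot\nabla V$ are Fourier transforms of finite measures, the first with a finite first moment. Examples are sums of Gaussian wells, of Schwartz ridge functions and of Schwartz pair interactions.

\begin{theorem}[Solution Operators with Barron Coefficients]\label{thm:pde}
Let $M\ge2d$, $v=\|V\|_{\theta,M}$ and $M_t=(1+4t^2)M$. For $t\ge0$ and $\lambda\ge\max\{1,10v\}$,
\[
\|e^{-tH}\|_{\theta,M_t}\le5e^{5tv},\qquad\|\lambda(H+\lambda)^{-1}\|_{\theta,M}\le10,\qquad\|e^{-it\Delta}e^{-itH}\|_{\theta,M_t}\le e^{tv}.
\]
Moreover, suppose that $H\ge\lambda_0>0$. Let $0<\eps<1$ and $T=\lambda_0^{-1}\log(2/\eps)$. Then $\lambda_0H^{-1}$ is approximated up to $\eps$ in the operator norm by a damped cosine network of any width
\[
N\ge C_\theta\,d\log M_T\,\log^2(2/\eps)\,(2/\eps)^{2+10v/\lambda_0}.
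\]
\end{theorem}

For bounded $t$ and $v$, and $M$ polynomial in $d$, Theorem~\ref{thm:spectral} therefore gives the width $O(d\log(2d)\,\eps^{-2})$. This applies to the heat semigroup, to the resolvent, and to the Schr\"odinger propagator after the free evolution is factored out. The last statement needs no smallness of $V$, at the price of a larger exponent.

\begin{proof}
The symbol $h_s=e^{-s|\xi|^2}$ of $e^{s\Delta}$ is the Fourier transform of the Gaussian law on $\R^d$ with covariance $2sI$. We have $\|\xi\cdot\nabla h_s\|_\A=\E\big||Y|^2-d\big|\le\sqrt{2d}$, where $Y$ is a standard Gaussian vector. Hence, for $M'\ge2d$,
\begin{equation}\label{eq:heat}
\|h_s\|_{\theta,M'}\le3+2(2sd/M')^{\theta/2}.
\end{equation}
This is at most $5$ if $s\le t$ and $M'=M_t$. Consider the Dyson series
\begin{equation}\label{eq:dyson}
e^{-tH}=\sum_{k\ge0}(-1)^k\int_{t_0+\dots+t_k=t}e^{t_k\Delta}Ve^{t_{k-1}\Delta}\cdots Ve^{t_0\Delta}\,d\mathbf t ,
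\end{equation}
where all $t_j\ge0$. By Lemma~\ref{lem:algebra}, its $k$-th term has norm at most $5^{k+1}(tv)^k/k!$. This proves the first bound.

Integrating \eqref{eq:heat} with $M'=M$ against $e^{-\lambda s}$ gives $\|(\lambda-\Delta)^{-1}\|_{\theta,M}\le5/\lambda$. The second bound follows from the Neumann series.

For the third bound we use the interaction picture, as in \cite{CGNR}. The operator $e^{-it\Delta}e^{-itH}$ is the time-ordered exponential of $-i\Op(V(x+2s\xi))$, $0\le s\le t$. The shear multiplies the lengths of all frequencies by $(1+4s^2)^{1/2}$ and commutes with dilations. So $\|V(x+2s\xi)\|_{\theta,M_t}\le v$, and Lemma~\ref{lem:algebra} gives the bound $e^{tv}$.

Finally, $\lambda_0\int_0^Te^{-tH}dt$ differs from $\lambda_0H^{-1}$ by at most $\eps/2$ in the operator norm. Its $\|\cdot\|_{\theta,M_T}$-norm is at most $5\log(2/\eps)(2/\eps)^{5v/\lambda_0}$. Apply Theorem~\ref{thm:spectral} with $\vartheta=\theta/2$.
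\end{proof}

\begin{remark}
Variable scalar diffusion reduces to this case. The Darcy-type operator $P=-\nabla\cdot(e^{2\varphi}\nabla)+V$ equals $e^\varphi(-\Delta+\tilde V)e^\varphi$, where $\tilde V=\Delta\varphi+|\nabla\varphi|^2+Ve^{-2\varphi}$. Also $-\Delta+\tilde V\ge\lambda_0:=\inf Ve^{-2\varphi}$. If $\varphi,\tilde V\in\B^*_\theta$ and $\lambda_0>0$, then the last paragraph of the proof and Lemma~\ref{lem:algebra} give a width of the same form for $\lambda_0P^{-1}$. Here $v=\|\tilde V\|_{\theta,M}$, and $\eps$ is replaced by $\eps\exp(-2\|\varphi\|_{\theta,M})$.
\end{remark}

\subsection{Approximation of Coulomb Resolvents}

Theorem~\ref{thm:spectral} asks only for a fractional derivative of the symbol. This allows singular potentials. Let
\[
H=-\Delta+V,\qquad V(x)=\sum_p\frac{q_p}{|E_px-R_p|},
\]
where the sum is finite, $q_p\in\R$, $R_p\in\R^3$, and each $E_p\in\R^{3\times d}$ has orthonormal rows. Put $Q=\max\{1,\sum_p|q_p|\}$ and $R=\max\{1,\max_p|R_p|\}$. For a neutral molecule with $n$ electrons we have $d=3n$ and $Q\le2n^2$.

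\begin{theorem}[Coulomb Hamiltonians]\label{thm:coulomb}
Let $0<\theta<1$ and $M=2dR^2Q^2$. There is $C_\theta$ such that, for $t\ge0$ and $\lambda\ge2C_\theta Q^2$,
\[
\|e^{-tH}\|_{\theta,M}\le6e^{C_\theta Q^2t},\qquad\|\lambda(H+\lambda)^{-1}\|_{\theta,M}\le12 .
\]
Consequently, for $0<\eps<1$, the bound $\|\lambda(H+\lambda)^{-1}-\Op(a_N)\|\le\eps$ holds for a damped cosine network of width $C\,d\log(2dRQ)\,\eps^{-2}$. For each $\vartheta<\theta$ it also holds for a $\tanh$ or ReLU network of width $C\,d\,(M\log M)^2\eps^{-2/\vartheta}$.
\end{theorem}

To resolve low-lying energies up to $\eta$, one needs $\eps$ of order $\eta/\lambda$. For $\lambda=2C_\theta Q^2$ the width is then still polynomial in the number of electrons.

\begin{proof}
We use $|y|^{-1}=(2\pi^2)^{-1}\int_{\R^3}e^{i\omega\cdot y}|\omega|^{-2}d\omega$. Let $\nu$ be the measure $|q_p|(2\pi^2)^{-1}|\omega|^{-2}d\omega$ on pairs $(p,\omega)$, and put $\eta=E_p^T\omega$, so that $|\eta|=|\omega|$. Since $|y+\eta|\ge|E_py+\omega|$, rearrangement gives
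\begin{equation}\label{eq:kato}
\int e^{-s|y+\eta|^2}d\nu\le Qs^{-1/2}\qquad\text{for all }y\in\R^d,\ s>0 .
\end{equation}

\emph{Step 1: The symbols of the Dyson terms.} Let $Q^2t\le1$ and $k\ge1$. Given times $t_0+\dots+t_k=t$ and pairs $(p_j,\omega_j)$, put $\zeta_0=0$, $\zeta_j=\eta_1+\dots+\eta_j$, and
\[
\xi_*=\frac1t\sum_jt_j\zeta_j-\frac{\zeta_k}2,\qquad\Phi=\frac1t\sum_{j<l}t_jt_l|\zeta_j-\zeta_l|^2 .
\]
Moving the exponentials to the left shows that $e^{t_k\Delta}e^{i\eta_k\cdot X}\cdots e^{i\eta_1\cdot X}e^{t_0\Delta}$ has the Weyl symbol
\[
e^{i\zeta_k\cdot x}\exp\Big(-\sum_jt_j|\xi+\zeta_j-\zeta_k/2|^2\Big)=e^{i\zeta_k\cdot x}\,h_t(\xi+\xi_*)\,e^{-\Phi}.
\]
The $k$-th term of \eqref{eq:dyson} thus corresponds to the symbol
\begin{equation}\label{eq:fk}
f_k(z)=(-1)^k\iint\prod_{j=1}^k\big(\sgn(q_{p_j})e^{-i\omega_j\cdot R_{p_j}}\big)\,e^{i\zeta_k\cdot x}\,h_t(\xi+\xi_*)\,e^{-\Phi}\,d\nu^k\,d\mathbf t .
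\end{equation}

\emph{Step 2: A scalar integral.} Let $t_i$ be the largest of the times, and put $L=\max_j|\zeta_j-\zeta_i|$. Then $|\eta_j|,|\zeta_k|,|\xi_*|\le2L$ and
\[
\Phi\ge\frac1{k+1}\sum_{j\ne i}t_j|\zeta_j-\zeta_i|^2 .
\]
This has two consequences:
\[
(1+\sqrt tL)^\theta e^{-\Phi/4}\le C(k+1)\sum_{l\ne i}\Big(\frac t{t_l}\Big)^{\theta/2},\qquad\int e^{-\Phi/4}d\nu^k\le\prod_{j\ne i}2Q\sqrt{\frac{k+1}{t_j}} .
\]
For the second one, apply \eqref{eq:kato} successively to $\eta_k,\dots,\eta_{i+1}$ and to $\eta_1,\dots,\eta_i$. Summing over $i$ and $l$, and using Dirichlet's integral and Stirling's formula, we obtain
\begin{equation}\label{eq:Ik}
\iint(1+\sqrt tL)^\theta e^{-\Phi/2}\,d\nu^kd\mathbf t\le\big(CQ\sqrt{(k+1)t}\big)^k\,\frac{\Gamma(\frac{1-\theta}2)}{\Gamma(1+\frac{k-\theta}2)}\le(C_\theta Q\sqrt t)^k .
\end{equation}

\emph{Step 3: The norm of $f_k$.} The function $e^{i\zeta_k\cdot x}h_t(\xi+\xi_*)$ has $\A$-norm $1$, and its Fourier measure has $\theta$-th moment at most $C(\sqrt d+L)^\theta$. This controls the first two terms of the norm.

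For the third term it suffices to consider $r=e^{-u}$ with $u\le1$. In the integral for $f_k(rz)$ substitute $\omega_j\to\omega_j/r$. The factor $e^{i\zeta_k\cdot x}$ is then the same as in \eqref{eq:fk}, and there are four changes.
\begin{itemize}
\item The measure gains the factor $r^{-k}$, and $r^{-k}-1\le C^ku$.
\item The product of the phases changes by at most $\min\{2,CkRLu\}$.
\item The Gaussian becomes $h_{tr^2}(\xi+\xi_*/r^2)$. In $\A$, changing its variance costs at most $u\sqrt{2d}$ and changing its center at most $Cu\sqrt t\,|\xi_*|$. The total change is also at most $2$.
\item The factor $e^{-\Phi}$ becomes $e^{-\Phi/r^2}$, a change of at most $Cue^{-\Phi/2}$.
\end{itemize}
Since $t\le1\le R$, these bounds give
\[
\|f_k(r\cdot)-f_k\|_\A\le C^ku^\theta\iint(\sqrt d+RL)^\theta e^{-\Phi/2}\,d\nu^kd\mathbf t .
\]
By the choice of $M$ we have $(\sqrt d+RL)/\sqrt M\le(1+\sqrt tL)/(Q\sqrt t)$. So \eqref{eq:Ik} yields
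\[
\|f_k\|_{\theta,M}\le C_\theta^k(Q\sqrt t)^{k-\theta}.
\]
Together with \eqref{eq:heat}, this shows that $f=h_t+\sum_{k\ge1}f_k$ satisfies $\|f\|_{\theta,M}\le6$ whenever $Q^2t\le c_\theta$.

\emph{Step 4: Conclusion.} Restricting $\omega$ to $|\omega|\le\Omega$ gives a bounded potential $V_\Omega$, for which \eqref{eq:dyson} is valid. As $\Omega\to\infty$, the corresponding symbols converge to $f$ in $\A$ by dominated convergence. The omitted part of $|y|^{-1}$ tends to $0$ in $L^2(\R^3)$, so $\|(V-V_\Omega)(1-\Delta)^{-1}\|\to0$ by the Sobolev embedding in three variables. The truncated operators are therefore uniformly bounded below and converge to $H$ in the norm resolvent sense. Hence $\Op(f)=e^{-tH}$.

Lemma~\ref{lem:algebra} and the semigroup property give the first bound for all $t$. Integration against $\lambda e^{-\lambda t}$ gives the second. The widths follow from Theorem~\ref{thm:spectral}.
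\end{proof}

\end{document}
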